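# Covert Adaptive Quantum Queries: A Square-Root Law for Learning from a Public Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Caro, Karchmer and Mutreja showed that a learner with private classical queries can obtain verified phase states from a public quantum oracle, while an eavesdropper on the responses learns nothing. Their protocols fix all quantum queries in advance. An adaptive algorithm, in contrast, reveals what it has learned by where it looks next. We ask what it costs to hide adaptivity from the same eavesdropper, and show:

- Every $T$-query quantum algorithm can be run with leakage at most $\varepsilon$, under any prior, using $O(T^2/\varepsilon^2)$ public and private queries.
- This cost is optimal up to a factor $\log^2(T/\varepsilon)$. Thus $m$ queries can hide $\widetilde\Theta(\varepsilon\sqrt m)$ adaptive queries, and in general no more.
- If the private queries come last, the algorithms that can be run with zero leakage are exactly the non-adaptive ones.
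- With polynomial overhead, every quantum query algorithm can also be made verifiable, on every input and against arbitrary adversaries.

Every superpolynomial quantum query advantage therefore survives covertness with inverse-polynomial leakage, but some exponential advantages do not survive negligible leakage.

## 1 Introduction

A quantum computer that reaches its data over a network exposes its queries to anyone on the line. Its owner wants the answer to be correct and wants the traffic to reveal nothing about the data.

**Covert quantum learning.** Building on the classical model of Canetti and Karchmer [CK21], Anand, Caro, Karchmer and Mutreja [ACKM25] give a learner a public quantum oracle and a private classical oracle for an unknown function $f$. Their strongest privacy guarantee concerns *unidirectional* adversaries, who have unlimited quantum memory and may do anything to the oracle's responses. They hide the phases $(-1)^{f(x)}$ by entangling each query with a private register. This gives covert copies of the phase state, and hence covert algorithms for Forrelation and Simon's problem.

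**Adaptivity leaks.** Masking hides the phases of a query but leaves its location visible. That is harmless when the locations are fixed in advance. However, Grover's algorithm concentrates its queries on the marked item, a quantum walk exposes the vertices it reaches, and an algorithm that follows a pointer exposes the pointer. Hiding among dummy queries does not obviously help, because the eavesdropper can probe every round gently and accumulate the signal coherently. This suggests the following question.

> *Can adaptive quantum queries be made covert, and at what price?*

We show that they can, and we determine the worst-case price up to a squared logarithm.

### 1.1 Our Contributions

#### 1.1.1 Results

Let $F$ be drawn from a known prior. The *leakage* of a learner is the largest trace distance from a product state that a unidirectional adversary can create between $F$ and its own memory. Zero leakage is Privacy Version 1 of [ACKM25], and leakage $\varepsilon$ is the approximate form suggested there.

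We first identify the limit of the existing approach.

**Theorem 1 (Zero Leakage Means No Adaptivity, Informal).** *If a learner has zero leakage and makes its private queries last, then its public queries can all be made in parallel. Conversely, parallel queries can always be made with zero leakage.*

Our main results show what changes once private queries are interleaved with public ones and a small leakage is allowed.

**Theorem 2 (Covert Compiler, Informal).** *Under any prior, any $T$-query quantum algorithm can be run with leakage $\varepsilon$ using $O(T^2/\varepsilon^2)$ queries. The guarantee includes executions in which the learner aborts.*

**Theorem 3 (Lower Bound, Informal).** *Some problems with $T$-query quantum algorithms require $\Omega\big(T^2/(\varepsilon^2\log^2(T/\varepsilon))\big)$ queries from every learner with leakage $\varepsilon$.*

The lower bound covers all learners for these problems, whether or not they simulate a given algorithm. Finally, we add worst-case verifiability.

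**Theorem 4 (Covert Verifiable Compiler, Informal).** *With polynomial overhead, the learner of Theorem 2 can also be made sound for every $f$, even against an adversary that knows $f$ and replaces the public oracle entirely.*

#### 1.1.2 Algorithmic Ideas

**Decoys from the prior.** Each real query is hidden among decoys whose locations follow the algorithm's query distribution, averaged over the prior. For a particular $f$, the real query may look nothing like a decoy. But as long as the adversary's memory is independent of $f$, only the average matters. The adversary can cause a total disturbance of about one before it is caught, and the real queries receive only a small share of it.

**Noise that only the real computation feels.** For the lower bound, we hide an instance in one of many regions and fill the others with random bits. The adversary adds sparse noise to each region, controlled by one qubit per region. In a random region, only a private query that hits the noise can expose it. In the relevant region, the noise erases the answer. A correct learner must therefore dephase that region's qubit.

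### 1.2 Related Work

**Covert learning.** The closest work is [ACKM25], whose model we use. Its protocols for public quantum oracles apply to algorithms that consume copies of phase states or example states. It also shows that privacy for arbitrary priors is impossible against adversaries that control both directions.

**Decoys and private queries.** Our two-point decoys are due to Arrighi and Salvail [AS06]. They hide one uniformly random classical input, prove cheat-sensitive security against individual attacks, and leave coherent attacks open. Our verification test superposes a query with a fixed reference query, an idea from quantum private queries [GLM08]. Other approaches rely on a cooperating oracle [GD20] or on offline protection of the database [XTDS26]. Our oracle only applies $f$.

**Verification.** Randomly choosing between test runs and a real run is standard; see, for example, [ZH19]. Ducharme [Duc26] uses state certification to verify Forrelation and the complement of Simon's problem with classical oracle access, and leaves general oracle problems open. Theorem 4 covers all query algorithms, although our learner is a full quantum computer and that verifier has only a few qubits. A purely classical verifier is not enough in general [BHNST26].

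**Other connections.** The proof of Theorem 1 adapts the parallelization argument for group-covariant problems [CDP08], with privacy supplying the symmetry. Bomb query complexity [LL16] shows a quadratic cost in a different model. We borrow the name "square-root law" from covert communication [BGT13].

### 1.3 Discussion and Outlook

**Particular problems.** Our law concerns the worst problem of a given query complexity. The exact trade-off for unstructured search remains open, as does the logarithmic gap in Theorem 3. The lower bound concerns information about $f$, and hiding only the answer may be cheaper.

**Efficiency.** Our bounds count queries. Remark 1 gives a condition under which the compiler is also time-efficient. We have not optimized the polynomial in Theorem 4.

## 2 Preliminaries

### 2.1 Oracles, Learners and Adversaries

For $f:\{0,1\}^n\to\{0,1\}$, the public oracle acts on a register $\mathsf S$ by $O_f|x\rangle=(-1)^{f(x)}|x\rangle$. The private oracle returns $f(x)$ for a classical $x$. We write $\bot=0^n$ and assume $f(\bot)=0$, which is the usual way to allow controlled queries. This loses nothing: $O_f$ and $O_{1\oplus f}$ differ by a global sign, and one private query tells them apart.

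A *learner* is a quantum algorithm with $m_{\rm pub}$ public queries and at most $m_{\rm pri}$ private queries. If it stops early, it sends $|\bot\rangle$ in the remaining rounds. We purify learners by keeping their coins, measurement outcomes and private transcripts in extra registers.

A *unidirectional adversary* has a memory $\mathsf A$, initially independent of $f$. After each public oracle call, it applies an arbitrary channel to $\mathsf{SA}$. We may take these channels to be isometries and the initial state to be pure, since this only enlarges its view.

**Definition 1 (Leakage).** For a prior $\mu$, let $\rho_{\mathsf{FA}}=\sum_f\mu(f)|f\rangle\langle f|\otimes\rho^f_{\mathsf A}$, where $\rho^f_{\mathsf A}$ is the adversary's final state. The leakage of the learner is the supremum of
$$\tfrac12\|\rho_{\mathsf{FA}}-\rho_{\mathsf F}\otimes\rho_{\mathsf A}\|_1$$
over all unidirectional adversaries.

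### 2.2 Two Standard Tools

For vectors $u,v$ of norm at most one,
$$\tfrac12\|uu^\dagger-vv^\dagger\|_1\le\|u-v\|.\tag{1}$$

Let $\Psi(f,g)$ be the purified final state of a learner whose private oracle is $f$ and whose public oracle is $g$, with no adversary. Put $m=m_{\rm pub}+m_{\rm pri}$.

**Lemma 1 (Hybrid Argument [BBBV97]).** *Suppose that the random pairs $(f,g)$ and $(f',g')$ agree outside a random set $Z$, and that $\Pr[x\in Z\mid f,g]\le p$ for all $x$. Then $\mathbb E\|\Psi(f,g)-\Psi(f',g')\|^2\le4m^2p$.*

*Proof.* Treat the two oracles as one, and let $\omega_t$ be the weight of query $t$ on $Z$ in the run on $(f,g)$. Changing the queries one at a time bounds the distance by $2\sum_t\sqrt{\omega_t}$. Now apply Cauchy–Schwarz and $\mathbb E\,\omega_t\le p$. ∎

## 3 Covert Adaptive Queries

### 3.1 Warmup: Zero Leakage

**Theorem 5 (Formal version of Theorem 1).** *Suppose that a learner has zero leakage under $\mu$ and makes its $T$ public queries before any private query. Then there are a unit vector $\xi$ and an isometry $W$ such that, for every $f\in\operatorname{supp}\mu$, its purified state after the public queries (with no adversary) is $W\,O_f^{\otimes T}\xi$. Conversely, any state of this form can be prepared with $T$ public queries and zero leakage.*

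*Proof.* Let $U_0,\dots,U_T$ be the learner's isometries, and let $P_x$ project $\mathsf S$ onto $|x\rangle$. Define a linear map by
$$\Gamma|x_1,\dots,x_T\rangle=U_TP_{x_T}U_{T-1}\cdots P_{x_1}U_0|0\rangle .$$
Write $D_f=O_f^{\otimes T}$ and $\mathbf 1=\sum|x_1,\dots,x_T\rangle$. The learner's state is $\Gamma D_f\mathbf 1$.

Consider the adversary that copies every response in the computational basis. Its final state is the transpose of $D_f\Gamma^\dagger\Gamma D_f$. Zero leakage forces this to be the same matrix $C$ for all $f\in\operatorname{supp}\mu$.

Fix $f_0\in\operatorname{supp}\mu$ and take a polar decomposition $\Gamma D_{f_0}=W_0C^{1/2}$. After enlarging the learner's space, we may assume that $W_0$ is an isometry. The involution $E=D_{f_0}D_f$ satisfies $ECE=C$, so it commutes with $C^{1/2}$. Hence
$$\Gamma D_f\mathbf 1=W_0C^{1/2}E\mathbf 1=W_0D_{f_0}\,D_f\,C^{1/2}\mathbf 1 .$$
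Take $W=W_0D_{f_0}$ and $\xi=C^{1/2}\mathbf 1$. The vector $\xi$ has norm one because the left side does.

For the converse, use the masking of [ACKM25]: keep a computational-basis copy of all $T$ registers of $\xi$ while sending them, and erase the copy afterwards. Each oracle call then acts as a unitary on the private copy, so it does not affect the adversary's state. ∎

A bounded-error non-adaptive quantum algorithm needs $\Omega(N)$ queries to compute any total Boolean function that depends on $N$ variables [Mon10]. Without a private oracle, zero leakage therefore leaves at most a constant-factor speedup for such functions.

### 3.2 The Compiler

Let $\mathcal Q$ be a learner with $T$ public queries and $q$ private queries. With no adversary, write its purified state before public query $t$ as $\sum_x|x\rangle|\phi^f_{t,x}\rangle$. Define the distribution
$$\pi_t(x)=\mathbb E_{f\sim\mu}\|\phi^f_{t,x}\|^2 .$$
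It depends only on $\mathcal Q$ and $\mu$, so sampling from it takes no queries.

> **Algorithm 1: Covert execution of $\mathcal Q$ with block length $B$.**
> Run $\mathcal Q$, replacing its $t$-th public query by a block of $B$ rounds. Choose $j_t\in[B]$ uniformly. Round $j_t$ of the block is real, and the others are decoys.
>
> *Real round.* XOR the query register of $\mathcal Q$ into a fresh register $\mathsf S$, and send $\mathsf S$. When it returns, repeat the XOR and discard $\mathsf S$.
>
> *Decoy round.*
> 1. Sample $x_0,x_1\sim\pi_t$ independently.
> 2. Prepare $|\theta\rangle=(|0\rangle|x_0\rangle_{\mathsf S}+|1\rangle|x_1\rangle_{\mathsf S})/\sqrt2$, and send $\mathsf S$.
> 3. Privately query $f(x_0)$ and $f(x_1)$. Apply $|b\rangle\mapsto(-1)^{f(x_b)}|b\rangle$ to the first qubit.
> 4. Measure $\{|\theta\rangle\langle\theta|,\,I-|\theta\rangle\langle\theta|\}$, and abort on the second outcome.

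**Theorem 6 (Formal version of Theorem 2).** *For every $\mathcal Q$, every prior $\mu$ and every $\varepsilon\in(0,1)$, Algorithm 1 with $B=\lceil8T/\varepsilon^2\rceil$ satisfies:*

- ***Completeness:*** *With no adversary, for every $f$, it never aborts and produces exactly the output state $\rho^f_{\mathcal Q}$ of $\mathcal Q$.*
- ***Privacy:*** *Its leakage is at most $\varepsilon$, even if the adversary is told whether and when it aborted. More precisely, for every unidirectional adversary there are subnormalized states $\sigma_{\rm acc},\sigma_{\rm ab}$, independent of $f$, such that the joint state $\rho^f$ of the output and the adversary satisfies*
$$\mathbb E_{f\sim\mu}\,\tfrac12\big\|\rho^f-\rho^f_{\mathcal Q}\otimes\sigma_{\rm acc}-|{\rm abort}\rangle\langle{\rm abort}|\otimes\sigma_{\rm ab}\big\|_1\le\varepsilon/2.\tag{2}$$
- ***Efficiency:*** *It makes $TB$ public queries and at most $q+2TB$ private queries.*

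We first analyze a single round of block $t$. Let $V$ be the adversary's isometry in that round, and define contractions on its memory by
$$K_x=\langle x|_{\mathsf S}V|x\rangle_{\mathsf S},\qquad \bar K=\mathbb E_{x\sim\pi_t}K_x .$$
In a decoy round, step 3 cancels the oracle's phase exactly, so the round does not depend on $f$. We omit the discarded values $f(x_b)$ from the purification, since for fixed $f$ they are determined by the recorded $x_b$. As $\langle\theta|V|\theta\rangle=(K_{x_0}+K_{x_1})/2$, a passed decoy acts on the memory by the completely positive map
$$\mathcal D(\sigma)=\tfrac12\,\mathbb E_{x\sim\pi_t}K_x\sigma K_x^\dagger+\tfrac12\,\bar K\sigma\bar K^\dagger .$$

**Lemma 2.** *Let $\sigma\succeq0$ be an operator on the memory, and let $a$ purify it. Then:*

1. $\mathbb E_{x\sim\pi_t}\big\|V(|x\rangle\otimes a)-|x\rangle\otimes\bar Ka\big\|^2\le2\big(\operatorname{tr}\sigma-\operatorname{tr}\mathcal D(\sigma)\big)$.
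2. $\bar K\sigma\bar K^\dagger\preceq\mathcal D(\sigma)$.

*Proof.* The left side of item 1 expands to
$$\|a\|^2-2\operatorname{Re}\mathbb E_x\langle\bar Ka,K_xa\rangle+\|\bar Ka\|^2=\|a\|^2-\|\bar Ka\|^2 .$$
The claim follows because $\operatorname{tr}\mathcal D(\sigma)\le\frac12\|a\|^2+\frac12\|\bar Ka\|^2$. For item 2, the difference of the two sides is $\frac12\mathbb E_x(K_x-\bar K)\sigma(K_x-\bar K)^\dagger\succeq0$. ∎

*Proof of Theorem 6.* **Completeness and efficiency** follow from the description of the algorithm.

**Privacy:** We freeze the process at an abort and tell the adversary the round. It can simulate the remaining rounds itself.

*An ideal process.* Fix $f$ and $J=(j_1,\dots,j_T)$, and let $\Phi$ be the purified final vector. Define $\widetilde\Phi$ by replacing each real round with the following contraction: apply $O_f$ to the query register of $\mathcal Q$, apply that round's $\bar K$ to the adversary's memory, and leave $\mathsf S$ in $|\bot\rangle$.

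In this process, the registers of $\mathcal Q$ do not interact with anything else, apart from being frozen at an abort. Therefore
$$\widetilde\Phi=\sum_\tau|\tau\rangle\otimes\psi^f_\tau\otimes b_\tau .\tag{3}$$
Here $\tau$ records the abort round or acceptance, and $\psi^f_\tau$ is the honest state of $\mathcal Q$ at that time. The vector $b_\tau$ describes the adversary and the used decoy registers, and it does not depend on $f$.

*Distance from the ideal process.* Just before the $t$-th real round, the non-aborted part of the ideal vector is $\sum_x|x\rangle|\phi^f_{t,x}\rangle\otimes a_t$, where $a_t$ does not depend on $f$. Use hybrids that are ideal up to some round and real afterwards. All real steps are isometries, so $\|\Phi-\widetilde\Phi\|\le\sum_te_t$, where
$$e_t^2=\sum_x\|\phi^f_{t,x}\|^2\,\big\|V(|x\rangle\otimes a_t)-|x\rangle\otimes\bar Ka_t\big\|^2$$
and $V,\bar K$ belong to round $j_t$ of block $t$. Averaging over $f$ replaces $\|\phi^f_{t,x}\|^2$ by $\pi_t(x)$, so Lemma 2 applies.

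*Summing the errors.* Fix $j_1,\dots,j_{t-1}$. Let $\sigma_1$ be the adversary's non-aborted state at the start of block $t$ in the ideal process, and put $p_t=\operatorname{tr}\sigma_1$. Let $p_{T+1}$ be the corresponding trace at the end. Define $\sigma_{j+1}=\mathcal D_j(\sigma_j)$ for $j\in[B]$, where $\mathcal D_j$ is the decoy map of round $j$ of this block. If $j_t=j$, then $a_t$ purifies $\sigma_j$. Lemma 2(1) gives
$$\mathbb E_{j_t}\mathbb E_f\,e_t^2\le\frac2B\sum_{j=1}^B(\operatorname{tr}\sigma_j-\operatorname{tr}\sigma_{j+1})=\frac2B\,(p_t-\operatorname{tr}\sigma_{B+1}).$$

The ideal block differs from a block of $B$ decoys only in that one $\mathcal D_j$ is replaced by conjugation with $\bar K$. By Lemma 2(2) and positivity of the later maps, $p_{t+1}\le\operatorname{tr}\sigma_{B+1}$ for every $j_t$. Thus
$$\sum_t\mathbb E\,e_t^2\le\frac2B\,\mathbb E\sum_t(p_t-p_{t+1})\le\frac2B .$$
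By Cauchy–Schwarz, $\mathbb E_{f,J}\|\Phi-\widetilde\Phi\|\le\sqrt{2T/B}\le\varepsilon/2$.

Equation (2) now follows from (1) and (3), after tracing out the other registers and averaging over $J$. In particular, with $\sigma=\sigma_{\rm acc}+\sigma_{\rm ab}$, the state $\rho_{\mathsf{FA}}$ is within $\varepsilon/2$ of $\rho_{\mathsf F}\otimes\sigma$. Then $\rho_{\mathsf A}$ is within $\varepsilon/2$ of $\sigma$, and the triangle inequality bounds the leakage by $\varepsilon$. ∎

**Remark 1 (Running time).** The decoys may be drawn from any distributions $\pi'_t$ with $\pi_t\le\kappa\pi'_t$. The bound on $\mathbb E\,e_t^2$ then grows by a factor $\kappa$, which is offset by taking $B=\lceil8\kappa T/\varepsilon^2\rceil$. The compiler is time-efficient whenever such distributions are efficiently samplable with polynomial $\kappa$.

**Remark 2 (Strategy-covertness).** The algorithm $\mathcal Q$ may depend on a secret input, drawn jointly with $f$ from a known prior. If $\pi_t$ averages over both, the same proof hides both the input and the function.

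## 4 The Square-Root Law Is Tight

**Theorem 7 (Formal version of Theorem 3).** *For all integers $w\ge1$ and all sufficiently large $d$, there are a prior $\mu$ on functions of $O(d+\log w)$ bits and a decision problem with the following properties.*

1. *A quantum algorithm with $O(d\sqrt w)$ queries solves the problem with bounded error on all of $\operatorname{supp}\mu$.*
2. *Suppose that a learner makes $m\le2^{d/4}$ queries in total and, with no adversary, is correct with probability at least $2/3$ under $\mu$. Then its leakage is at least*
$$\frac1{1500}\min\Big\{1,\sqrt{w/m_{\rm pri}}\Big\}.$$

### 4.1 The Problem

Forrelation is a promise problem on strings $z$ of $2^{d+1}$ bits. It has bounded-error quantum query complexity $O(1)$ and randomized query complexity $\Omega(2^{d/2}/d)$ [AA15]. By amplification and the minimax principle, for large $d$ there is a distribution $\nu$ on its instances under which every classical algorithm with at most $2^{d/4}$ queries succeeds with probability at most $0.51$.

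A *row* consists of $2w$ bits, indexed by $\{0,1\}\times[w]$. It encodes a bit $b$ by a single one at position $(b,k)$, with $k$ uniform. A *cell* encodes a bit $z_i$ by $d$ rows, which encode uniformly random shares $b_1,\dots,b_d$ subject to $b_1\oplus\dots\oplus b_d=z_i$. A *region* consists of $2^{d+1}$ cells.

To sample $f\sim\mu$, draw a uniform address $s\in\{0,1\}^d$ and an instance $z\sim\nu$. The truth table of $f$ contains:

- the linear function $u\mapsto s\cdot u$ on $\{0,1\}^d$, with $u=0$ serving as $\bot$;
- one region for each $r\in\{0,1\}^d$, where region $s$ encodes $z$ cell by cell and all other regions hold uniformly random bits;
- zeros as padding.

The task is to decide Forrelation on $z$.

One quantum query reveals $s$. Exact search for a unique marked item [BHMT02] reads a row with $O(\sqrt w)$ queries. Reading $d$ rows and uncomputing therefore simulates a query to $z$ exactly. This proves item 1.

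### 4.2 The Attack

Set $\gamma=\min\{1/2,\,w/(50m_{\rm pri})\}$, with $\gamma=1/2$ if $m_{\rm pri}=0$. For each region $r$, the adversary independently draws a function $h_r$ supported on that region, with a single one at an independent uniform position in every row. It also prepares a qubit $c_r$ in the state $\sqrt{1-\gamma}\,|0\rangle+\sqrt\gamma\,|1\rangle$.

On every response, it applies the phase $(-1)^{c_rh_r(x)}$ to each point $x$ of region $r$. Conditioned on the basis state $c$, the learner thus sees the public oracle $g_c=f\oplus\bigoplus_rc_rh_r$.

We first show that noise in region $s$ destroys the answer.

**Lemma 3.** *For $f\sim\mu$, a learner with $m\le2^{d/4}$ queries, private oracle $f$ and public oracle $f\oplus h_s$ is correct with probability at most $0.51+2^{1-d/4}$.*

*Proof.* Call a row of region $s$ *erased* if the ones of $f$ and $h_s$ lie in different halves. The erasure indicators are independent fair bits, independent of $f$. The public version of an erased row has a uniformly placed one in each half, whichever share it encodes.

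Given $z$, consider the private and public versions of cell $i$ as a pair. These pairs are independent over $i$. Let $\Lambda_{z_i}$ be the law of the pair, conditioned on at least one row being erased. The condition fails with probability $2^{-d}$. Since any $d-1$ shares are uniform, the public marginal of $\Lambda_{z_i}$ does not depend on $z_i$.

We can generate the two oracles in two steps. First draw every cell from $\Lambda_{z_i}$, obtaining $(f',g')$. Then select each cell independently with probability $2^{-d}$, and redraw it conditioned on having no erased row. By Lemma 1 and (1), the second step changes the success probability by at most $2m2^{-d/2}\le2^{1-d/4}$.

A classical algorithm with $m_{\rm pri}$ queries to $z$ can simulate the run on $(f',g')$. It samples all of $g'$ without looking at $z$ and simulates the learner by brute force. When a private query first enters cell $i$ of region $s$, it reads $z_i$ and samples the private cell from $\Lambda_{z_i}$, conditioned on the public cell. By the choice of $\nu$, it succeeds with probability at most $0.51$. ∎

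*Proof of Theorem 7, item 2.* Let $c$ have independent Bernoulli$(\gamma)$ entries, let $c^{(r)}$ be $c$ with entry $r$ flipped, and set
$$\Delta_r=\|\Psi(f,g_c)-\Psi(f,g_{c^{(r)}})\|^2 .$$
This quantity does not depend on $c_r$. For fixed $f$ and $h$, the final joint state is $\sum_c\sqrt{\Pr[c]}\,|c\rangle\otimes\Psi(f,g_c)$. The Pauli operator $X_r$ on qubit $c_r$ therefore has expectation
$$\langle X_r\rangle=\sqrt{\gamma(1-\gamma)}\,\big(2-\mathbb E_c\Delta_r\big).$$

Consider the observable $\sum_f|f\rangle\langle f|\otimes X_{s(f)}$, which has norm one. On $\rho_{\mathsf{FA}}$ it tests the true address. On $\rho_{\mathsf F}\otimes\rho_{\mathsf A}$ it tests an independent uniform address $r$. Hence the leakage is at least
$$\tfrac12\sqrt{\gamma(1-\gamma)}\,\big(\mathbb E\Delta_s-\mathbb E\Delta_r\big).\tag{4}$$

**A random region is undisturbed:** Lemma 1, with $Z$ equal to region $r$, gives $\mathbb E\Delta_r\le4m^22^{-d}\le2^{2-d/2}$.

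**The true region is disturbed:** Let $e=\bigoplus_{r\ne s}c_rh_r$ and $\tilde f=f\oplus e$. For $\beta\in\{0,1\}$, let $P_\beta$ be the success probability with private oracle $f$ and public oracle $\tilde f\oplus\beta h_s$. These are the two runs compared by $\Delta_s$.

The regions other than $s$ are uniform. So $\tilde f$ has law $\mu$ and the same answer as $f$, and given $s$, the pair $(\tilde f,h_s)$ is independent of $e$.

Now replace the private oracle $f$ by $\tilde f$. The old and new runs agree until a private, classical query hits the support of $e$. In the new run, these queries are independent of $e$ given $s$, and each point lies in the support with probability at most $\gamma/(2w)$. The replacement thus changes $P_\beta$ by at most $m_{\rm pri}\gamma/(2w)\le0.01$. Correctness of the learner and Lemma 3 give
$$P_0\ge\tfrac23-0.01,\qquad P_1\le0.52+2^{1-d/4}.$$

For large $d$, equation (1) yields $\mathbb E\sqrt{\Delta_s}\ge P_0-P_1\ge1/8$. Thus $\mathbb E\Delta_s\ge1/64$ and $\mathbb E\Delta_s-\mathbb E\Delta_r\ge1/70$. Since $\gamma\le1/2$, expression (4) is at least $\sqrt\gamma/200$. Substituting $\gamma\ge\frac1{50}\min\{1,w/m_{\rm pri}\}$ completes the proof. ∎

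### 4.3 Consequences

Consider all priors and all decision problems with bounded-error $T$-query quantum algorithms. Let $\operatorname{Cost}(T,\varepsilon)$ be the least total number of queries that always suffices for success probability $2/3$ and leakage at most $\varepsilon$.

**Corollary 1 (Square-Root Law).** *There is a constant $C$ such that, for $0<\varepsilon<1/1500$ and $T\ge C\log(T/\varepsilon)$,*
$$\Omega\!\left(\frac{T^2}{\varepsilon^2\log^2(T/\varepsilon)}\right)\le\operatorname{Cost}(T,\varepsilon)\le O\!\left(\frac{T^2}{\varepsilon^2}\right).$$

*Proof.* The upper bound is Theorem 6. For the lower bound, choose $d=\Theta(\log(T/\varepsilon))$ large enough for Theorem 7 and with $2^{d/4}\ge T^2/\varepsilon^2$. Choose $w=\Theta(T^2/d^2)$ so that item 1 uses at most $T$ queries. By item 2, either $m>2^{d/4}$ or $m_{\rm pri}\ge w/(1500\varepsilon)^2$. ∎

Taking $w=1$ in Theorem 7 gives the following.

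**Corollary 2 (No Negligible Leakage).** *There is a problem on $n$-bit functions, solvable with $O(n)$ quantum queries, for which every correct polynomial-query learner has leakage at least $1/\mathrm{poly}(n)$. Zero leakage requires $2^{\Omega(n)}$ queries, however the public and private queries are interleaved.*

## 5 Covert Verifiable Adaptive Queries

Equation (2) gives soundness on average over the prior, against unidirectional adversaries. We now obtain it for every $f$ against an *arbitrary adversary*, which knows $f$ and replaces each oracle call by any isometry on $\mathsf{SA}$.

Let $\mathcal Q$ be a unitary algorithm with $T$ public queries, no private queries, and final state $\psi^f$. A learner is *$\delta$-sound* if, for every $f$ and every arbitrary adversary,
$$\Pr[{\rm accept}]\cdot\big(1-\langle\psi^f|\rho|\psi^f\rangle\big)\le\delta,$$
where $\rho$ is its output conditioned on acceptance.

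### 5.1 Verifying Quantum Queries with Classical Ones

> **Algorithm 2: Verified execution of $\mathcal Q$ with parameter $R$.**
> A *run* executes $\mathcal Q$ from the start, implementing each query on a register $|x\rangle$ in two rounds. First prepare a fresh qubit $\mathsf C$ in $|+\rangle$. Then, for $b=0,1$:
>
> 1. Controlled on $\mathsf C=b$, XOR $x$ into a fresh register $\mathsf S$ in the state $|\bot\rangle$. Send $\mathsf S$.
> 2. When it returns, repeat the controlled XOR and measure $\mathsf S$. Abort unless the outcome is $\bot$.
>
> A *test run* stops after a uniformly random one of its $2T$ rounds and measures $x$. If $b=0$ in that round, it privately queries $f(x)$ and multiplies $|0\rangle_{\mathsf C}$ by $(-1)^{f(x)}$. It then measures $\mathsf C$ in the Hadamard basis and aborts on $|-\rangle$. In its remaining rounds it sends $|\bot\rangle$.
>
> Choose $r\in[R]$ uniformly. Perform $r-1$ test runs and then one full run. If no abort has occurred, accept and output the final state of $\mathcal Q$.

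**Lemma 4.** *Algorithm 2 makes at most $2TR$ public queries and at most $R$ private queries. With no adversary, it always accepts and outputs $\psi^f$. It is $(16T^2/R)$-sound.*

*Proof.* **Completeness:** The two rounds apply $(-1)^{f(x)}$ first on $\mathsf C=0$ and then on $\mathsf C=1$. So every test passes and each query is implemented exactly.

**Soundness:** Fix $r$, and work with the subnormalized purified vector in which the first $r-1$ test runs have passed. Let $\sum_x|x\rangle\xi_x$ be its non-aborted part before query $t$ of run $r$. The vectors $\xi_x$ include the adversary's memory.

Let $V,V'$ be the adversary's isometries in the next two rounds, and define the contractions
$$K_y=(-1)^{f(y)}\langle y|V|y\rangle,\qquad L_y=(-1)^{f(y)}\langle y|V'|y\rangle .$$
After both rounds, the non-aborted vector is
$$\frac1{\sqrt2}\sum_x(-1)^{f(x)}|x\rangle\big(|0\rangle L_\bot K_x\xi_x+|1\rangle L_xK_\bot\xi_x\big).\tag{5}$$
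A test after the first or the second round would give $|-\rangle$ with respective probabilities
$$u_t=\tfrac14\sum_x\|(K_x-K_\bot)\xi_x\|^2,\qquad v_t=\tfrac14\sum_x\|(L_\bot K_x-L_xK_\bot)\xi_x\|^2 .$$

In (5), replacing $L_xK_\bot$ by $L_\bot K_x$ moves the vector by $\sqrt{2v_t}$. Replacing $K_x$ by $K_\bot$ then moves it by at most $2\sqrt{u_t}$. What remains is an exact oracle call, with $\mathsf C$ in $|+\rangle$ and the contraction $L_\bot K_\bot$ applied to the memory.

Use hybrids that are real up to query $t$ and apply these contractions afterwards. They show that the accepted vector of a full run lies within $2\sum_t(\sqrt{u_t}+\sqrt{v_t})$ of a vector of the form $\psi^f\otimes a$. Its component orthogonal to $\psi^f$ therefore has squared norm at most $8T\sum_t(u_t+v_t)$.

Let $q_r$ be the probability that an execution consisting only of test runs first aborts in run $r$. Then $q_r\ge\frac1{2T}\sum_t(u_t+v_t)$, so this squared norm is at most $16T^2q_r$. Since $\sum_rq_r\le1$, averaging over $r$ gives $16T^2/R$. ∎

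**Theorem 8 (Formal version of Theorem 4).** *For every such $\mathcal Q$, every prior $\mu$ and all $\varepsilon,\delta\in(0,1)$, there is a learner that satisfies:*

- ***Completeness:*** *With no adversary, it always accepts and outputs $\psi^f$.*
- ***Soundness:*** *It is $\delta$-sound.*
- ***Privacy:*** *Its leakage under $\mu$ is at most $\varepsilon$.*
- ***Efficiency:*** *It makes $O(T^6/(\delta^2\varepsilon^2))$ queries.*

*Proof.* Apply Algorithm 1 to Algorithm 2 with $R=\lceil16T^2/\delta\rceil$, and accept only if neither aborts. Completeness, privacy and efficiency follow from Theorem 6 and Lemma 4.

For soundness, note that an adversary who knows $f$ can itself simulate the decoys and the copying in Algorithm 1. An attack on the combined learner is therefore an attack on Algorithm 2, together with some additional aborts. The soundness error is a positive linear functional of the subnormalized accepted state, so additional aborts cannot increase it. ∎

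### 5.2 Applications

Taking $\psi^f$ to be a tensor power of the phase state gives the data-acquisition task of [ACKM25], for which their protocol achieves zero leakage. Theorem 8 applies equally to algorithms of any query depth.

For example, the welded-tree problem needs exponentially many classical queries but only polynomially many quantum queries [CCD+03], and it requires large quantum depth [CM20]. By Theorem 8, it can be solved covertly and verifiably with polynomially many queries, under any prior and for any inverse-polynomial $\varepsilon$ and $\delta$. The same holds for every problem of polynomial quantum query complexity. Corollary 2 shows that, in this generality, inverse-polynomial leakage cannot be improved to negligible leakage.
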